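# Smooth generators for rough scalar noise: The exact gain from the latent dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional generative models; Mediation analysis; Latent dimension; Morse–Sard theorem; Total variation

## Abstract

Generative mediation networks produce a scalar error from a multi-dimensional random input, although one coordinate can already produce every scalar law. This paper determines how much smoothness the extra coordinates buy. We consider laws on $[0,1]$ that dominate a positive multiple of Lebesgue measure and whose distribution function has Hölder smoothness $\sigma$. With $m$ independent uniform inputs, all these laws have exact generators of Hölder smoothness $s$ if and only if
$$s\le\max(\sigma,1)\qquad\text{or}\qquad s<\frac{m}{m-(m-1)\min(\sigma,1)}.$$
The same criterion holds for Gaussian inputs, apart from the case $1<\sigma<s=m$, which we leave open. In particular, every density on $[0,1]$ that is bounded above and away from zero has a generator of any smoothness below $m$. This gives a sharp limit on consistency results. Without covariates, consider laws with density at most 2 and a generator in a sufficiently large Hölder ball of order $s>1$. They can be estimated uniformly consistently in total variation exactly when $m\le s$.

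## 1. Introduction

Causal mediation analysis separates the effect of a treatment into a part transmitted by intermediate variables and a remainder [1]. Its classical models are linear with normal errors, and this error model is often too narrow for data on individuals.

Conditional generative models replace the normal error by a learned function of the covariates and a random input [2]. Zhang, Lin, Song and Ning [3] brought this idea to mediation with the generative adversarial mediation network (GAMN). They attribute its ability to describe complex errors to a multi-dimensional encoding of the noise, and their experiments use two Gaussian coordinates for each scalar output. Their Theorem 1 asserts convergence in total variation under conditions that include a bounded and continuous target generator.

That theory shows no benefit from the dimension of the input. The error bound in its appendix deteriorates as the dimension grows, and a quantile function generates any scalar law from one coordinate. A quantile function, however, is as rough as the law dictates. We therefore ask how much smoother a generator can become when coordinates are added, and whether a smooth generator makes the convergence uniform.

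We answer the first question for laws on $[0,1]$ that dominate a positive multiple of Lebesgue measure. Suppose that the distribution function has Hölder smoothness $\sigma$. With $m$ uniform or Gaussian coordinates, the supremum of the smoothness that can be guaranteed is
$$\frac{m}{m-(m-1)\sigma}\quad(\sigma\le1),\qquad m\quad(1\le\sigma\le m),\qquad \sigma\quad(\sigma\ge m).$$
For $\sigma\le1$, every new coordinate raises this value. For $\sigma>1$, it stays unchanged until $m$ exceeds $\sigma$. To our knowledge, neither this formula nor the underlying exact representation was known. We answer the second question for uniformly bounded densities without covariates: smoothness $s>1$ permits uniform consistency exactly when $s\ge m$.

Section 2 sets up the problem and reviews earlier results. Section 3 constructs the generator, and Section 4 states the theorems. Section 5 presents the laws that show sharpness. Section 6 concludes, and the Appendix contains the proofs.

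## 2. Existing benchmark results and generative framework

With treatment $T$, covariates $X$, mediator $M$ and outcome $Y$, the two blocks of GAMN are
$$M=aT+f_1(X,Z_M),\qquad Y=bM+c'T+f_2(X,Z_Y).\tag{1}$$
At a fixed covariate value, each nonlinear term is a scalar function of a random vector. We call $G$ a *generator* of a law $\mu$ if $G(Z)\sim\mu$. The input $Z$ is either uniform on $[0,1]^m$ or standard Gaussian on $\mathbb R^m$.

For $s>0$, let $\mathcal H^s$ consist of the functions on the input space whose derivatives up to order $\lceil s\rceil-1$ are bounded, the highest ones being Hölder continuous with exponent $s-\lceil s\rceil+1$. Its norm is the sum of these bounds and Hölder constants. Thus $\mathcal H^1$ consists of the bounded Lipschitz functions, and $\mathcal H^m=C^{m-1,1}$. We write $|\cdot|$ for the Lebesgue measure of a set.

We impose two conditions on a law $\mu$ on $[0,1]$ with distribution function $F$.

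**C.1** $\mu(J)\ge\kappa|J|$ for every interval $J\subset[0,1]$.

**C.2** $F(0)=0$ and $\|F\|_{\mathcal H^\sigma[0,1]}\le K$.

Let $\mathcal M^\sigma$ be the set of laws satisfying both conditions for some $\kappa,K>0$. Condition C.1 excludes holes in the support, which a continuous generator cannot produce. The class $\mathcal M^1$ consists of the laws with densities bounded above and away from zero. For $\sigma<1$, singular components are allowed. The benchmark generator $F^{-1}(z_1)$ has smoothness $\max(\sigma,1)$.

Smoothness of the generator is a standard assumption in the statistical theory of generative models [4]. Work on the input dimension has largely concerned approximation in Wasserstein distance, often with fewer inputs than outputs [5–7]. Salmona et al. [8] use isoperimetry to bound from below the Lipschitz constant needed for a multimodal law. Our question concerns exact representation and smoothness beyond Lipschitz.

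The closest results come from real analysis. By the Morse–Sard theorem [9], in the sharp form of Bates [10], a $C^{m-1,1}$ function of $m\ge2$ variables has a null set of critical values. Yomdin [11] made the theorem quantitative, and Whitney [12] showed that it fails at lower smoothness. Alberti, Bianchini and Crippa [13] constructed a planar function, of class $C^{1,\gamma}$ for every $\gamma<1$, under which Lebesgue measure on the critical set has a non-singular image. We borrow from these examples the use of a Cantor set of critical points. They provide particular functions, whereas we must produce an arbitrary prescribed law.

## 3. Methodology

### 3.1. Key motivations

For $0<\alpha\le1$, put
$$s_m(\alpha)=\frac{m}{m-(m-1)\alpha}.\tag{2}$$
The following heuristic explains this number. Suppose that $\mu$ puts mass $h^\alpha$ on an interval of length $h$ and has bounded density nearby. The corresponding region of the input space has boundary area at least of order $h^{\alpha(m-1)/m}$. An $\mathcal H^s$ function that is flat on this region needs distance $h^{1/s}$ to change by $h$. The transition layer therefore has mass at least of order $h^{\alpha(m-1)/m+1/s}$, while $\mu$ offers only mass of order $h$. The two exponents agree at $s=s_m(\alpha)$.

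To reach this threshold, we put most of the input on a Cantor set of positive volume and show that the transition layers produce a uniformly small density. A fixed point then compensates exactly for that density.

### 3.2. The gated tree generator

Fix $m\ge2$, $0<\alpha\le1$, a non-integer $s\in(1,s_m(\alpha))$, and a law with
$$\kappa|J|\le\mu(J)\le K|J|^\alpha\quad\text{for all intervals }J\subset[0,1].\tag{3}$$
Set $\theta=1/s$ and $\eta=\frac13(8K)^{-1/\alpha}$. A small constant $\delta\in(0,1]$ will be chosen in the Appendix. The boxes below are ordered as in Lebesgue's space-filling curve [14], and the gates resemble a hierarchical mixture of experts [15].

**Value profiles.** Let $\mathcal Q$ be the set of functions $q$ on $[0,1]$ with $q(0)=0$, $q(1)=1$ and
$$\Big(\frac{t'-t}{2K}\Big)^{1/\alpha}\le q(t')-q(t)\le\frac2\kappa(t'-t)\qquad(t<t').\tag{4}$$
It is convex and compact in $C[0,1]$, and it contains $F^{-1}$. Fix $q\in\mathcal Q$.

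A binary word $v$ of length $|v|=j$ indexes a dyadic interval of length $2^{-j}$. Denote its image under $q$ by $[l_v,r_v]$, and put $h_v=r_v-l_v$. Call a nonempty word *lower* if its first digit is 0, and *upper* otherwise.

**Boxes.** Start with $B_\emptyset=[0,1]^m$. A word $v$ of length $j$ acts on coordinate $k=1+(j\bmod m)$. Let $c_v$ be the midpoint of that side of $B_v$, and let $g_v=\delta h_v^\theta$. The *gap* of $v$ is $(c_v,c_v+g_v)$ for a lower word and $(c_v-g_v,c_v)$ for an upper word. For the empty word it is the centred interval of length $g_\emptyset$.

Removing the slab $S_v=\{z\in B_v:z_k\text{ lies in the gap}\}$ leaves a box $B_{v0}$ below it and a box $B_{v1}$ above it. Let $u_v(z)$ be the increasing affine function of $z_k$ that maps the gap onto $(0,1)$. The *core* is $E=\bigcap_j\bigcup_{|v|=j}B_v$.

**Gates.** Let $\psi:\mathbb R\to[0,1]$ be the distribution function of the Beta$(s,s)$ law. For $|v|=j\ge1$, define functions on $\mathbb R^m$ by
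$$G_v=G_{v0}+(P_v-G_{v0})\,\psi(2u_v)+(G_{v1}-P_v)\,\psi(2u_v-1),\tag{5}$$
where
$$P_v=\begin{cases}G_{v1}+\eta\big(\frac{h_v}{j}-\frac{h_{v1}}{j+1}\big),&v\text{ lower},\\[2pt] G_{v0}-\eta\big(\frac{h_v}{j}-\frac{h_{v0}}{j+1}\big),&v\text{ upper}.\end{cases}\tag{6}$$
At the root, put
$$G^q=G_\emptyset=G_0+(G_1-G_0)\,\psi(u_\emptyset).\tag{7}$$
The recursion is understood as a limit: set $G_v=l_v$ at depth $N$, and let $N\to\infty$.

**Calibration.** Let $\lambda_q$ be the image under $G^q$ of Lebesgue measure on the slabs. We choose $q$ so that the core produces exactly $\mu-\lambda_q$.

### 3.3. Further theoretical discussions

**The detour through $P_v$.** The two walls of a slab can carry nearly equal values even when $h_v$ is large. Direct interpolation would then send the whole slab into a short interval. The detour forces a movement of order at least $h_v/j^2$, and its direction keeps the output in $[0,1]$.

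**The role of dimension.** Each gate is flat at its ends, so a single crossing of a slab produces an unbounded density. The location of the singularity varies along the walls. Integration over the other $m-1$ coordinates makes the density bounded when $s<s_m(\alpha)$.

## 4. Theoretical view

**Theorem 1.** *Let $m\ge1$, $\sigma,s>0$ and $\alpha=\min(\sigma,1)$. Consider the condition*
$$s\le\max(\sigma,1)\qquad\text{or}\qquad s<s_m(\alpha).\tag{8}$$

*(i) If (8) holds, every law satisfying C.1 and C.2 has a generator $G$ with values in $[0,1]$ and $\|G\|_{\mathcal H^s}\le C(m,s,\sigma,\kappa,K)$. This is true for uniform and for Gaussian inputs.*

*(ii) If (8) fails, some law in $\mathcal M^\sigma$ has no generator in $\mathcal H^s$ with uniform input. The same is true for Gaussian input, except possibly when $1<\sigma<s=m$.*

**Proof.** See Appendices A.2 and A.3. ◆

For either input distribution, let $\mathcal P(m,s,L)$ be the set of laws on $[0,1]$ that have a density bounded by 2 and a generator with $\|G\|_{\mathcal H^s}\le L$. For $n$ independent observations, define the minimax risk in total variation,
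$$R_n=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal P(m,s,L)}\mathbb E\,\mathbb D_{TV}(\hat\mu,\mu).$$

**Theorem 2.** *Let $s>1$. There is $L_0=L_0(m,s)$ such that the following holds for $L\ge L_0$, with uniform or Gaussian input.*

*(i) If $m>s$, then $R_n\ge1/4$ for every $n$.*

*(ii) If $m\le s$, then $R_n\to0$.*

**Proof.** See Appendix A.4. ◆

**Remark on GAMN.** Part (i) applies to either block of (1), even when the linear coefficients are known and the covariates have no effect. Indeed, an estimate of the joint law gives an estimate of the residual law with no larger error. The total variation convergence asserted in [3] therefore has no uniform version over large Hölder balls of order $s<m$, for any training method. For the input dimension used there, the threshold in Theorem 2 is $s=2$.

**Remark on the noise encoding.** Theorem 1(i) also gives jointly smooth generators for heterogeneous errors of the form $g_0(X)+g_1(X)\varepsilon$, when $g_0,g_1\in\mathcal H^s$ and $\varepsilon$ is independent of $X$ with a law covered by the theorem. The gain has a limit, however. The critical smoothness divided by $m$ never exceeds its value at $m=1$. A worst-case guarantee over $\mathcal M^\sigma$ whose exponent increases with $s/m$, and depends on nothing else, gains nothing from extra coordinates.

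## 5. Examples

The following laws prove Theorem 1(ii). Their properties are established in Appendix A.3.

### 5.1. A singular component

For $0<\alpha<1$, let $\nu$ be the natural probability measure on the central Cantor set with contraction ratio $2^{-1/\alpha}$. Put
$$\mu=\tfrac12\,\mathrm{Unif}[0,1]+\tfrac12\,\nu\in\mathcal M^\alpha.\tag{9}$$
For every $m\ge2$, this one law has generators of all orders below $s_m(\alpha)$, and none that is even locally of order $s_m(\alpha)$. Table 1 gives the values for the middle-thirds set. In that case, a twice continuously differentiable generator exists exactly when $m\ge5$.

**Table 1.** Critical smoothness of (9) for $\alpha=\log2/\log3$.

| $m$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $s_m(\alpha)$ | 1.46 | 1.73 | 1.90 | 2.02 | 2.31 | 2.71 |

### 5.2. A bounded density

Let $\Omega'\subset[0,1]$ be closed and nowhere dense, with $|\Omega'|=1/2$. The density
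$$p=\tfrac12+\mathbf 1_{\Omega'}\tag{10}$$
has no generator that is locally in $\mathcal H^s$ when $s\ge m$ and $s>1$.

### 5.3. A Hölder density

Let $1<\sigma<s$, and choose a non-integer $t\in(\sigma-1,s-1)$. For small $\epsilon>0$, the Weierstrass density
$$p(y)=1+\epsilon\sum_{i\ge1}2^{-it}\cos(2\pi2^iy)\tag{11}$$
lies in $\mathcal H^t$ and is at least $1/2$, so its law is in $\mathcal M^\sigma$. It has no generator in $\mathcal H^s$ if $s\ge m$ and the input is uniform, or if $s>m$ and the input is Gaussian.

## 6. Conclusion

Under C.1 and C.2, we have determined the smoothness that a multi-dimensional input can guarantee for a scalar generator. For densities bounded above and away from zero, the critical smoothness equals the input dimension. Below that value, the existence of a smooth generator places no further restriction on such a density.

The results have limitations. The Gaussian case $1<\sigma<s=m$ remains open. The generators come from an infinite recursion and a fixed point, so they are not finite networks. Theorem 2(ii) has no covariates and gives no rate. Finally, the lower bound in Theorem 2 concerns the generated distribution and does not rule out accurate estimation of the linear coefficients in (1).

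## Appendix

### A.1. Tools

We use Schauder's fixed point theorem and three other published results.

**(T1)** [9,10] If $G$ is locally in $\mathcal H^s$ on an open subset of $\mathbb R^d$, with $s\ge d$ and $s>1$, then $G(\{\nabla G=0\})$ is Lebesgue null.

**(T2)** (Bernstein; see [16].) Let $s>0$ be a non-integer. If the restrictions of $G:\mathbb R^m\to\mathbb R$ to all axis-parallel lines have $\mathcal H^s$ norm at most $L$, then $\|G\|_{\mathcal H^s}\le C(m,s)L$.

**(T3)** [11] If $P$ is a polynomial of degree at most $d$ on a cube of side $r$ in $\mathbb R^m$, then $P(\{|\nabla P|\le\gamma\})$ can be covered by $C(m,d)$ intervals of length $\gamma r$.

We also need a change of variables. Let $s>1$, and let $G\in\mathcal H^s$ satisfy $|\partial_kG|\ge\gamma>0$ on a box with sides at most 1. Let $\chi\ge0$ be smooth and vanish near the two faces normal to coordinate $k$. The image of $\chi\,dz$ has density
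$$y\longmapsto\int\frac{\chi}{|\partial_kG|}\big(z_k(y,z'),z'\big)\,dz'.\tag{12}$$
Here $z'$ denotes the other coordinates, $z_k(y,z')$ solves $G=y$, and the integrand is zero if there is no solution. By the one-variable inverse function theorem and the chain rule, (12) belongs to $\mathcal H^{s-1}(\mathbb R)$. Its norm is bounded by a polynomial in $1/\gamma$, $\|G\|_{\mathcal H^s}$ and $\|\chi\|_{\mathcal H^s}$.

### A.2. Proof of Theorem 1(i)

It suffices to treat uniform input, since we can compose each coordinate with the normal distribution function, whose derivatives are all bounded. If $s\le\max(\sigma,1)$, take $G=F^{-1}(z_1)$. Otherwise $m\ge2$ and $1<s<s_m(\alpha)$. Increasing $s$ slightly if necessary, we are in the setting of Section 3.2.

In this subsection, $c$ and $C$ depend only on $m,s,\alpha,\kappa,K$. They do not depend on $q$ or $\delta$. By (4),
$$c\,2^{-j/\alpha}\le h_v\le C\,2^{-j}\qquad(|v|=j).\tag{13}$$
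Write $G=G^q$ and $\tilde I_v=[l_v-h_v,r_v+h_v]$. A *ramp of height $H$* is a function $x+H\psi(u)$, where $u$ runs affinely over $(0,1)$.

**Lemma 1.** *For sufficiently small $\delta$, the following statements hold for all $q\in\mathcal Q$ and $|v|=j$.*

*(a) The sides of $B_v$ are at most $2\cdot2^{-j/m}$. If $v_j(t)$ denotes the first $j$ binary digits of $t$, then $2^j|B_{v_j(t)}|$ converges to a limit $w_q(t)\in[\frac12,1]$, uniformly in $t$ and $q$.*

*(b) The truncations converge uniformly in $z$ and $q$. The function $G_v$ takes values in $\tilde I_v$, and $0\le G\le1$. Moreover, $G=G_v$ on $B_v$.*

*(c) On any line in the direction on which $v$ acts, $G_{v0}$ and $G_{v1}$ are constant across the gap of $v$. There $G_v$ consists of one or two ramps whose heights satisfy*
$$\eta h_v/(j+1)^2\le|H|\le2h_v.\tag{14}$$

*(d) The law of $G$ is $q_\#(w_q\,dt)+\lambda_q$, where $\#$ denotes the image measure.*

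**Proof.** (a) Passing to a child multiplies one side by $\frac12(1-\epsilon)$, where $0\le\epsilon\le2g_v/(\text{side length})$. While the product of the factors $1-\epsilon$ along a path is at least $\frac12$, the side cut at depth $j$ is at least $\frac12\,2^{-j/m}$. Hence
$$\epsilon\le C\delta\,2^{-j(\theta-1/m)}.$$
Since $s<m$, these bounds sum to at most $\frac12$ for small $\delta$. This closes the induction and gives uniform convergence of the product.

(b), (c) First consider a truncation at depth $N\ge2$. We claim that for lower words
$$l_v\le G_v\le r_v+\eta h_v/j.\tag{15}$$
This holds at the leaves. Suppose that it holds for both children. Then (6) places $P_v$ in the interval (15). Since $r_{v0}=l_{v1}$ and $h_v=h_{v0}+h_{v1}$, it also gives
$$\min(P_v-G_{v0},\ P_v-G_{v1})\ge\eta h_v\Big(\frac1j-\frac1{j+1}\Big).$$
By (5), $G_v$ lies between the least and greatest of $G_{v0},P_v,G_{v1}$. This proves (15) and the height bounds (14). Upper words are symmetric, with $l_v-\eta h_v/j\le G_v\le r_v$.

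Words of length two have $h_v\ge3\eta$, so $G_0$, $G_1$ and $G$ take values in $[0,1]$. If $z_2\le\frac12$, then $G_0=G_{00}$, and $G_1-G_0\ge h_{01}-2\eta\ge\eta$. If $z_2\ge\frac12$, then $G_1=G_{11}$, and $G_1-G_0\ge h_{10}-2\eta\ge\eta$. This gives (14) at the root.

All gaps used in $G_v$ lie within the sides of $B_v$. Thus $G_v(z)$ depends only on the coordinatewise projection of $z$ onto $B_v$, which gives the constancy in (c). On $B_v$, all gates of its ancestors equal 0 or 1, so $G=G_v$ there.

At each point, (5) and (7) are convex combinations of the children plus a term that does not involve them. The recursion is therefore non-expansive in the supremum norm. Truncations at depths $N$ and $N'>N$ differ by at most $C2^{-N}$, and all the properties pass to the limit.

(d) A point of $E$ has a binary address $t$, and $G=q(t)$ there by (b) and (13). By (a), $|E\cap B_v|$ is the integral of $w_q$ over the dyadic interval indexed by $v$. The complement of $E$ in the cube is the union of the slabs. ◆

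**Lemma 2.** $\|G\|_{\mathcal H^s}\le C\delta^{-s}$.

**Proof.** Put $\tau=s-\lfloor s\rfloor$. Call $\phi:\mathbb R\to\mathbb R$ *adapted* to an interval $J$ if
$$|\phi(x)|\le L\operatorname{dist}(x,\mathbb R\setminus J)^\tau,\qquad|\phi(x)-\phi(x')|\le2L|x-x'|^\tau.$$
Convex combinations preserve this property. A finite sum of functions adapted to subintervals of $J$ with disjoint interiors is adapted to $J$. For points in different subintervals, this follows by applying the first inequality at each point.

Fix an axis-parallel line and a truncation depth. We show, with $L=C\delta^{-s}$, that the derivative of order $\lfloor s\rfloor\ge1$ of $G_v$ along the line is adapted to the corresponding side of $B_v$. At a leaf this derivative is zero.

If $v$ acts on another coordinate, the derivative is a convex combination of those of the children, whose sides in our direction are unchanged. If $v$ acts on our coordinate, it is the sum of the derivatives of the two children and of the ramps. Their intervals have disjoint interiors. Since $\psi\in\mathcal H^s(\mathbb R)$, the derivative of each ramp has Hölder constant at most $Ch_vg_v^{-s}=C\delta^{-s}$. It vanishes outside its interval, so it is adapted. This completes the induction.

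The truncations are uniformly bounded, so their restrictions to the line have $\mathcal H^s$ norm at most $C\delta^{-s}$. The same holds for their uniform limit, by Arzelà–Ascoli. Now apply (T2). ◆

**Lemma 3.** *The measure $\lambda_q$ has a density bounded by $C\delta$.*

**Proof.** Since $s<s_m(\alpha)$, we can choose $0<\rho<\alpha/m$ with
$$1-\theta<(m-1)\rho.\tag{16}$$
Also $\theta>1/m>\rho$. A *$d$-face* of a box is obtained by freezing $m-d$ coordinates at endpoints of their sides. It carries $d$-dimensional volume, which is counting measure when $d=0$.

*Step 1: three estimates.* An interval $J$ with $|J|\le2^{-j/\alpha}$ satisfies
$$\#\{v:|v|=j,\ \tilde I_v\cap J\neq\emptyset\}\le C(j+1).\tag{17}$$
Indeed, the relevant intervals $[l_v,r_v]$ with lengths in $[h,2h]$ have disjoint interiors and lie in an interval of length $Ch$. By (13), there are at most $C(j+1)$ dyadic length classes.

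Next, let $\pi$ be a measure of total mass at most $V$ with $\pi(J)\le C|J|^\beta$ for all intervals. Splitting the integral at distance $V^{1/\beta}$ gives
$$\sup_y\int|y-x|^{-\gamma}\,\pi(dx)\le CV^{1-\gamma/\beta}\qquad(0\le\gamma<\beta).\tag{18}$$

Finally, let $\Gamma$ be a $d$-face of $B_v$, where $|v|=j$ and $v$ acts on a free coordinate of $\Gamma$. The two walls of the *slab piece* $\Gamma\cap S_v$ are $(d-1)$-faces of the children. For uniform $U$, the density of $\psi(U)$ is at most $C(x^{\theta-1}+(1-x)^{\theta-1})$. A ramp from $x$ to $x+H$ of width at most $g_v$ therefore produces a density at most
$$Cg_v|H|^{-\theta}\big(|y-x|^{\theta-1}+|y-x-H|^{\theta-1}\big).$$
By (14), the image of the slab piece has density at most
$$C\delta(j+1)^2\sum_f\int|y-f(z')|^{\theta-1}\,dz'.\tag{19}$$
The integral is over the cross-section. The sum runs over $G_{v0}$, $G_{v1}$ and, except at the root, $P_v$. Each of these is a constant plus the restriction of $G$ to a wall.

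*Step 2: the laws on faces.* We prove by induction on $d\le m-1$ that every $d$-face $\Gamma$ of every box $B_v$ satisfies
$$\operatorname{vol}_d\{z\in\Gamma:G(z)\in J\}\le C|J|^{d\rho}\tag{20}$$
for all intervals $J$ of positive length. This is trivial if $d=0$ or $|J|>1$. Otherwise put $N=\lfloor\alpha\log_2(1/|J|)\rfloor$. If $|v|\ge N$, the whole face has volume at most $C|J|^{\alpha d/m}$, which suffices.

Suppose that $|v|<N$, and follow the cuts down to depth $N$. A cut in a frozen coordinate passes the face to one child. A cut in a free coordinate divides it into a face of each child and a slab piece. Thus $\Gamma$ is a union of $d$-faces at depth $N$ and slab pieces at smaller depths, with at most one piece for each word.

By (17), the faces at depth $N$ contribute at most
$$C(N+1)2^{-Nd/m}\le C|J|^{d\rho}.$$
Also by (17), at most $C(N+1)^2$ slab pieces contribute.

If $\theta>d\rho$, which includes the case $d=1$, put $\gamma=0$. Otherwise choose $\gamma$ slightly above $d\rho-\theta$, so that $\gamma<(d-1)\rho$ and $\theta+\gamma\le1$. This is possible because $\theta>\rho$ and $d\rho<1$. In both cases $\theta+\gamma>d\rho$. With $y_J$ the midpoint of $J$,
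$$\int_J|y-x|^{\theta-1}dy\le C|J|^{\theta+\gamma}\,|y_J-x|^{-\gamma},$$
as one checks separately for $|y_J-x|\le|J|$ and $|y_J-x|>|J|$.

Integrate (19) over $J$ and insert this bound. The remaining integral over the cross-section is bounded. This is trivial if $\gamma=0$, and otherwise follows from (18) and the induction hypothesis. The slab pieces therefore contribute at most
$$C(N+1)^4|J|^{\theta+\gamma}\le C|J|^{d\rho}.$$
This proves (20).

*Step 3: the full slabs.* Apply (19) with $d=m$. The walls have volume at most $C2^{-j(m-1)/m}$. By (16) and (20), estimate (18) applies with $\gamma=1-\theta$ and $\beta=(m-1)\rho$. The image of $S_v$ thus has density at most $C\delta(j+1)^22^{-cj}$, and it is supported in $\tilde I_v$. By (17), the total density is at most
$$C\delta\sum_{j\ge0}(j+1)^32^{-cj}\le C\delta.\qquad◆$$

**Completion of the proof.** Fix $\delta$ so small that Lemma 1 holds and the bound in Lemma 3 is at most $\kappa/2$. Since $\lambda_q$ is supported in $[0,1]$, the measure $\nu_q=\mu-\lambda_q$ is positive and satisfies
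$$\tfrac\kappa2|J|\le\nu_q(J)\le K|J|^\alpha\qquad(J\subset[0,1]).$$
Its total mass is $\int_0^1w_q$. Define $\Psi(q):[0,1]\to[0,1]$ by
$$\nu_q\big([0,\Psi(q)(t)]\big)=\int_0^tw_q.$$
Because $\frac12\le w_q\le1$, the function $\Psi(q)$ satisfies (4). Hence $\Psi$ maps $\mathcal Q$ into itself.

The map $\Psi$ is continuous. At each finite depth, the boxes and the truncated generator depend continuously on $q$. By the uniform convergence in Lemma 1, so do $G^q$ and $w_q$, in the supremum norm. Lemma 1(d) then shows that $\lambda_q$, and hence $\nu_q$, is weakly continuous in $q$. The distribution functions of the $\nu_q$ are continuous, so weak convergence makes them converge uniformly. Their inverses are $(2/\kappa)$-Lipschitz, which gives the continuity of $\Psi$.

Schauder's theorem provides $q=\Psi(q)$. For this profile, $q_\#(w_q\,dt)=\mu-\lambda_q$, so $G^q$ has law $\mu$. Lemma 2 bounds its norm. ◆

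### A.3. Proof of Theorem 1(ii)

If (8) fails, then $s>\max(\sigma,1)$ and $s\ge s_m(\alpha)$. We use (9) when $\sigma<1$ and $m\ge2$. We use (10) in the remaining cases with $\sigma\le1$, and (11) when $\sigma>1$.

**The law (9).** It suffices to exclude $s=s_m(\alpha)>1$. For this value,
$$1-s(1-\alpha)=s\alpha/m,\qquad s-1=(m-1)s\alpha/m.\tag{21}$$
Suppose that $G$ is a generator that is locally in $\mathcal H^s$. Constants may now depend on $G$. Let $\Omega$ be the Cantor set and $F_\nu$ the distribution function of $\nu$.

*Step 1: the flat set.* Choose a closed ball $O$ in the interior of the input space whose concentric half-ball $O'$ meets $G^{-1}(\Omega)$ in positive measure. The input density is bounded below on $O$, so
$$|\{z\in O:G(z)\in B\}|\le C\mu(B)\quad\text{for all Borel sets }B.\tag{22}$$
Since $\Omega$ is null, $\nabla G=0$ almost everywhere on $G^{-1}(\Omega)$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Hence all derivatives of orders $1,\dots,\lceil s\rceil-1$ vanish almost everywhere on $G^{-1}(\Omega)$.

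Let $A$ be the compact set of points of $O\cap G^{-1}(\Omega)$ where all these derivatives vanish, and put $D(z)=\operatorname{dist}(z,A)$. Taylor's formula gives, on $O$,
$$|\nabla G|\le CD^{s-1},\qquad\operatorname{dist}(G,\Omega)\le CD^s.$$
For small $h$, the $h$-neighbourhood of $\Omega$ has length at most $Ch^{1-\alpha}$. Off $\Omega$, the law $\mu$ has density at most $\frac12$. Thus (22) gives, for small $R$,
$$|\{z\in O:0<D(z)\le R\}|\le CR^{s(1-\alpha)}.\tag{23}$$

*Step 2: random segments.* Draw $z$ uniformly from $A\cap O'$. Independently draw $\xi$ uniformly from the ball of radius $\ell$ about the origin. For small $\ell$, the segment $z_\tau=z+\tau\xi$, $0\le\tau\le1$, lies in $O$. Each $z_\tau$ has density at most $1/|A\cap O'|$.

By continuity of translation in $L^1$, we have $z_1\in A$ with probability at least $7/8$ for small $\ell$. By (22), the image of Lebesgue measure on $A$ under $F_\nu\circ G$ has bounded density. Hence, for a small constant $c_0>0$,
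$$|F_\nu(G(z_1))-F_\nu(G(z_0))|\ge c_0\ell^m\tag{24}$$
with probability at least $3/4$.

If $D$ exceeds $R$ on the segment, then $0<D(z_\tau)\le R$ on a set of parameters $\tau$ of measure at least $R/\ell$. By Markov's inequality, (23) and (21), this has probability at most $C\ell R^{-s\alpha/m}$. Take $R^{s\alpha/m}$ to be a large constant multiple of $\ell$, so that this probability is at most $1/4$. Using (21) again, we find that with probability at least $1/2$, both (24) and
$$\max_\tau|\nabla G(z_\tau)|\le C_1\ell^{m-1}\tag{25}$$
hold. The constants do not depend on $\ell$.

*Step 3: summation over scales.* Let $\Omega_N$ be the union of the $2^N$ intervals at stage $N$ of the Cantor construction. Put $\phi_N=\mathbf 1_{\Omega_N\setminus\Omega}/|\Omega_N|$. This is a probability density whose distribution function is within $2^{-N}$ of $F_\nu$. By (22),
$$\int_O\phi_N(G)\,dz\le C\quad\text{for all }N.\tag{26}$$
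If $2^{-N}\le c_0\ell^m/4$, then (24) and a change of variables along the segment give
$$\tfrac12c_0\ell^m\le\ell\int_0^1\phi_N(G(z_\tau))\,|\nabla G(z_\tau)|\,d\tau.$$
Taking expectations on the event where (24) and (25) hold, we obtain
$$c\le\int_O\phi_N(G)\,\frac{|\nabla G|}{\ell^{m-1}}\,\mathbf 1\{|\nabla G|\le C_1\ell^{m-1}\}\,dz.$$
Sum this inequality over $I$ distinct small dyadic values of $\ell$, with $N$ large enough for all of them. Since $m\ge2$, the factors multiplying $\phi_N(G)$ form part of a geometric series with sum at most $2C_1$. By (26), $cI\le C$ for every $I$, a contradiction.

**The law (10).** Suppose that $G$ is a generator that is locally in $\mathcal H^s$, with $s\ge m$ and $s>1$. By (T1) and the absolute continuity of the law, the critical set has probability zero. Take a countable partition of unity on the regular set in the interior of the input space, and apply (12). This writes $p$, almost everywhere, as a sum $\tilde p$ of nonnegative continuous functions.

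The set $\{\tilde p>1\}$ is then open and equals $\Omega'$ up to a null set. It is nonempty, so removing the closed nowhere dense set $\Omega'$ leaves a nonempty open set. That set has positive measure, a contradiction.

**The law (11).** Suppose that $G\in\mathcal H^s$ is a generator. We claim that for every large $i$ there is an interval $J_i\subset[0,1]$ on which $p=p_i+e_i$, with
$$|J_i|\ge i^{-C},\qquad\|p_i\|_{\mathcal H^{s-1}(J_i)}\le i^C,\qquad\|e_i\|_{L^1(J_i)}\le2^{-is}.\tag{27}$$

*Uniform input, $s\ge m$.* Consider the critical values of the restrictions of $G$ to all faces of the cube, including the cube itself and its vertices. They form a compact set, which is null by (T1). Choose a closed interval $J\subset[0,1]$ of positive length that avoids this set.

Each point of $G^{-1}(J)$ has a coordinate $z_k\in(0,1)$ with $\partial_kG\ne0$. Compactness, a finite partition of unity and (12) give $p\in\mathcal H^{s-1}(J)$. So (27) holds with $J_i=J$ and $e_i=0$.

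*Gaussian input, $s>m$.* Put $r=i^{-C_0}$, where $C_0(s-m)>m$. Cover $[-i-1,i+1]^m$ by $C(i/r)^m$ cubes of side $r$. On each cube, a Taylor polynomial approximates $G$ within $Cr^s$ and $\nabla G$ within $Cr^{s-1}$. By (T3), the values taken where $|\nabla G|\le r^{s-1}$ are covered by $C(i/r)^m$ intervals of length $Cr^s$. Their total length tends to zero, so they miss an interval $J_i\subset[0,1]$ of length at least $i^{-C}$.

Take a smooth partition of unity on a finer grid, with mesh a negative power of $i$, so that $\nabla G$ varies by at most $r^{s-1}/(2\sqrt m)$ on each supporting cube. Keep the terms whose supports meet $[-i,i]^m$. On each of these cubes that meets $G^{-1}(J_i)$, some partial derivative has absolute value at least $r^{s-1}/(2\sqrt m)$ throughout. By (12), the kept terms give a density $p_i$ on $J_i$ with norm at most $i^C$. The discarded terms have Gaussian mass at most $2me^{-i^2/2}\le2^{-is}$. This proves (27).

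To finish, rescale a fixed nonnegative smooth bump to obtain $\chi_i$ supported in $J_i$. Consider the Fourier transform of $\chi_ip$ at frequency $2^i$. By (27), its modulus is at most $i^C2^{-i(s-1)}$. On the other hand, every other frequency in (11) is at distance at least $2^{i-1}$ from $2^i$. The rapid decay of $\hat\chi_i$ shows that the transform equals
$$\tfrac\epsilon2\,2^{-it}\int\chi_i+O(2^{-is}).$$
Its modulus is therefore at least $i^{-C}2^{-it}$ for large $i$. This contradicts $t<s-1$. ◆

### A.4. Proof of Theorem 2

(i) By Theorem 1(i) with $\sigma=1$, there is $L_0$ such that $\mathcal P(m,s,L_0)$ contains every density with values in $[\frac12,\frac32]$. The rest is the standard random-sign argument; compare [17].

Divide $[0,1]$ into $N>n$ equal cells. In each cell, independently and with equal probabilities, give the two halves the densities $(\frac12,\frac32)$ or $(\frac32,\frac12)$. Given the sample, the choice in an unvisited cell is still uniform. The two candidates are at $L^1$ distance $1/N$ on that cell. Any estimate therefore has expected error at least $1/(2N)$ there in variation norm. At least $N-n$ cells are unvisited, so $R_n\ge\frac14(1-n/N)$. Let $N\to\infty$.

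(ii) Take $L_0$ large enough that $\mathcal P=\mathcal P(m,s,L)$ contains the uniform law. We show that $\mathcal P$ is compact in total variation, using a known type of argument for image measures [18].

Let $G_i$ generate laws in $\mathcal P$, with $\|G_i\|_{\mathcal H^s}\le L$. Since $s>1$, a subsequence converges locally in $C^1$ to some $G$ in the same ball. The law of $G$ is the weak limit, so it has density at most 2 and belongs to $\mathcal P$. By (T1), $\nabla G\neq0$ almost everywhere.

Finitely many terms of a partition of unity on the regular set capture all but $\epsilon$ of the input mass. For each term, the densities (12) for $G_i$ converge pointwise and boundedly to that for $G$, and hence in $L^1[0,1]$. Letting $\epsilon\to0$ gives convergence in total variation along the subsequence.

The identity map from $(\mathcal P,\mathbb D_{TV})$ to $\mathcal P$ with the Kolmogorov distance is thus a continuous bijection on a compact space. Its inverse is uniformly continuous. Choose $\hat\mu$ from a countable dense subset of $\mathcal P$ to minimize, within $1/n$, the Kolmogorov distance to the empirical law. Its Kolmogorov error tends to zero in probability uniformly over $\mathcal P$. Its total variation error does too, and is bounded by 1. Hence $R_n\to0$. ◆
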